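# Preference-Based Teaching in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine teaching asks how many labeled examples a teacher needs to bring a learner to a target hypothesis. For classes of VC dimension $d$, the batch and sequential answers differ. A single batch may need $\Theta(d^2)$ examples, whereas Mansouri et al. (2020) constructed a sequential learner that needs $d$ examples and changes its hypothesis up to $d$ times. We ask how much of this gain survives when the learner updates only a few times and its preferences depend only on its current hypothesis. We prove that every finite class can be taught in **three rounds with $O(d^{3/2}\log^3 d)$ examples**. We also prove that no constant number of rounds gives a linear bound: some classes need **$\Omega((d/\log d)^{4/3}/r)$ examples in $r$ rounds**, for all $r$ up to order $(d/\log d)^{1/6}$. The upper bound rests on a structural theorem: every class of $N$ hypotheses has a subclass of size at least $N^{3/4}$ with recursive teaching dimension $O(d^{3/2}\log^2 d)$.

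## 1 Introduction

In machine teaching, a teacher who knows the target hypothesis chooses the examples that the learner sees (Goldman and Kearns, 1995). Much of the theory compares the number of examples needed with the VC dimension (VCD) of the hypothesis class.

In the batch models, the learner receives all examples at once. The recursive teaching dimension RTD (Zilles et al., 2011) is the cost of teaching the best learner with a fixed preference order (Gao et al., 2017). The no-clash teaching dimension NCTD is the cost for the best collusion-free batch learner (Kirkpatrick et al., 2019). Both are $O(d^2)$ at VC dimension $d$ (Hu et al., 2017). This bound was recently shown to be tight, by Chen, Liang and Wang (2026) for RTD and by Hanneke and Shaeiri (2026a) for both parameters.

In the sequential models, the learner revises its hypothesis as examples arrive (Balbach and Zeugmann, 2005; Chen et al., 2018). Mansouri et al. (2020) described both kinds of model by families of preference functions. They proved a linear bound for preferences that depend on the current hypothesis and the version space. They also asked for a better understanding of the family $\Sigma_{\mathsf{local}}$, whose preferences depend on the current hypothesis alone.

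Their framework allows a question that neither kind of model raises by itself: *how sequential must teaching be in order to beat batch teaching?* We let the teacher present $r$ batches to a learner from $\Sigma_{\mathsf{local}}$. Each round is then an ordinary preference-based batch problem, and its outcome selects the preference order for the next round.

### 1.1 Overview of Main Results

- Three rounds reduce the worst-case cost from $d^2$ to $d^{3/2}$, up to logarithmic factors (Theorem 3). To our knowledge, no subquadratic bound was known for any constant number of rounds.
- Every class has a polynomially large subclass whose RTD is at most of order $d^{3/2}\log^2 d$ (Theorem 4). In contrast, the quadratic lower bound can persist in all subclasses of density $2^{-cd^2}$ (Hanneke and Shaeiri, 2026a).
- Linear teaching complexity requires polynomially many rounds (Theorem 8).

| Rounds | Worst-case number of examples | Source |
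|---|---|---|
| $r=1$ | $\Theta(d^2)$ | Hu et al. (2017); Chen, Liang and Wang (2026); Hanneke and Shaeiri (2026a) |
| $r\ge3$ | $O(d^{3/2}\log^3d)$ | Theorem 3 |
| $r\le c(d/\log d)^{1/6}$ | $\Omega((d/\log d)^{4/3}/r)$ | Theorem 8 |

*Table 1: Teaching a learner from $\Sigma_{\mathsf{local}}$ in $r$ rounds, at VC dimension $d$.*

Thus the exponent for any constant $r\ge3$ lies between $4/3$ and $3/2$. We do not determine it exactly.

## 2 The Teaching Model with Preference Functions and Rounds

**The teaching domain.** Let $\mathcal X$ be a finite set of instances and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A *sample* is a set of labeled examples. For $G\subseteq\mathcal H$, we write $G(S)$ for the members of $G$ consistent with the sample $S$, and say that $S$ *excludes* the others. Logarithms have base two. Throughout, $d$ is an upper bound on $\mathrm{VCD}(\mathcal H)$ and is larger than a suitable absolute constant.

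**Learner's preference function.** A local preference function gives a number $\sigma(h';h)$ to each candidate $h'$ when the current hypothesis is $h$. Smaller numbers are preferred. The family $\Sigma_{\mathsf{local}}$ consists of the local functions that are collusion-free in the sense of Mansouri et al. (2020). In the functions we construct, every $h$ is the unique minimizer of $\sigma(\cdot;h)$. This is their win-stay-lose-shift condition, which implies collusion-freeness. Our lower bound holds for all local functions.

**Interaction protocol and teaching objective.** The teacher knows $\sigma$, the initial hypothesis $h_0$ and the target $h^\star$.

> **Protocol 1.** For $t=1,\dots,r$:
> 1. The teacher presents a sample $S_t$ consistent with $h^\star$.
> 2. The learner moves to a minimizer $h_t$ of $\sigma(\cdot;h_{t-1})$ over $\mathcal H(S_1\cup\dots\cup S_t)$.
> 3. The teacher observes $h_t$. If $h_t=h^\star$, teaching has succeeded.

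## 3 The Complexity of Teaching in Few Rounds

### 3.1 Teaching Dimension for a Given Number of Rounds

Let $\mathrm{TD}^r(\sigma)$ be the least total number of examples that guarantees success for every target, however ties are broken. Define

$$\mathcal T_r(d)=\sup_{\mathcal X,\mathcal H,h_0:\ \mathrm{VCD}(\mathcal H)\le d}\ \ \min_{\sigma\in\Sigma_{\mathsf{local}}}\mathrm{TD}^r(\sigma).$$

For $r=1$ only $\sigma(\cdot;h_0)$ matters, and the minimum equals $\mathrm{RTD}(\mathcal H)$.

### 3.2 Chains

A *$k$-chain* is a sequence of hypotheses, each with a sample of at most $k$ examples called its *key*. Each key is consistent with its own hypothesis and excludes all earlier ones.

A class $G$ can be arranged as a $k$-chain exactly when $\mathrm{RTD}(G)\le k$. Equivalently, every nonempty subclass has a member that $k$ examples isolate within that subclass (Doliwa et al., 2014).

To *peel* $G$ at cost $a$ is to remove, repeatedly, a nonempty piece $R(S)$ with $|S|\le a$ from the current remainder $R$, until nothing is left.

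**Lemma 1.** *Peel $G$ at cost $a$, and choose a $k$-chain in each piece. Together they form an $(a+k)$-chain.*

*Proof.* List the pieces in reverse order of removal. Add to each key the sample that defined its piece. ∎

Given a chain $P$, let $\mathrm{Out}_P(g)$ be the set of members of $P$ whose keys are consistent with $g$.

**Lemma 2.** *Let $P$ be a longest $k$-chain in $G$. If $G'\subseteq G$ has $\mathrm{RTD}(G')\le k$, then $\big|\bigcup_{g\in G'}\mathrm{Out}_P(g)\big|\ge|G'|$.*

*Proof.* Delete this union from $P$. Every remaining key excludes all of $G'$, so placing $G'$ in front gives another $k$-chain. It cannot be longer than $P$. ∎

### 3.3 Known Results

We use the following facts about a finite class $G$ with $\mathrm{VCD}(G)\le d$.

**(K1)** The class has at most $(m+1)^d$ patterns on $m$ instances (Sauer, 1972). By the shifting proof of this bound (Frankl, 1983), a set family of VC dimension at most $d$ admits an injection $O\mapsto A(O)\subseteq O$ with $|A(O)|\le d$.

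**(K2)** Let $\mu$ be a distribution on $G$. Suppose any two distinct members $x,x'$ of a set of instances satisfy $\mu\{g:g(x)\ne g(x')\}>\varepsilon$. Then the set has size at most $e(D+1)(2e/\varepsilon)^D$, where $D=2^{d+1}$ (Assouad, 1983; Haussler, 1995).

**(K3)** If $\mathrm{VCD}(G)=v\ge1$, then $\mathrm{RTD}(G)=O(v\log(1+\mathrm{Ldim}(G)/v))$, where $\mathrm{Ldim}(G)\le\log|G|$ is the Littlestone dimension (Hanneke and Shaeiri, 2026a, Theorem 58). In particular, $\mathrm{RTD}(G)=O(d\log d)$ when $\log|G|\le d^4$.

**(K4)** An *eluder sequence* centered at $h\in G$ consists of instances $x_i$ and hypotheses $h_i\in G$ such that $h_i$ disagrees with $h$ at $x_i$ and agrees with it at $x_1,\dots,x_{i-1}$. If all such sequences have length at most $E$, then $|G|\le(1+E)^{C_0d}$ for an absolute constant $C_0$ (Hanneke and Shaeiri, 2026b, Corollary 4). A reversed eluder sequence is a $1$-chain, so the bound applies whenever all $1$-chains in $G$ have length at most $E$.

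## 4 Teaching in Three Rounds

**Theorem 3.** *For every finite $\mathcal H$ with $\mathrm{VCD}(\mathcal H)\le d$ and every $h_0$, there is a win-stay-lose-shift function $\sigma\in\Sigma_{\mathsf{local}}$ with $\mathrm{TD}^3(\sigma)=O(d^{3/2}\log^3d)$.*

### 4.1 Large Subclasses That Are Easy to Teach

The main ingredient is a statement about batch teaching.

**Theorem 4.** *There is $k_0=O(d^{3/2}\log^2d)$ such that every finite class $G$ with $\mathrm{VCD}(G)\le d$ has a subclass of size at least $|G|^{3/4}$ and RTD at most $k_0$.*

The proof needs a definition and two lemmas.

**Definition 1 (Hierarchy).** A *$\delta$-hierarchy of depth $s$* on $P$ is a tree of subsets with root $P$ and singleton leaves at depth $s$. The children of each node partition it and are ordered. Each child $A$ that has a later sibling carries a distribution on examples with two properties:

- every member of $A$ is consistent with its support;
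- every member of a later sibling is excluded by a random example with probability at least $\delta$.

**Lemma 5.** *If $\log|G|\ge d^4$, then some $P\subseteq G$ with $|P|\ge|G|^{0.85}$ has a $\delta$-hierarchy of depth $s=33d+11$, where $\delta=\Omega(1/\log d)$.*

Teaching the levels separately would cost about $d$ examples per level. The next lemma lowers the total from about $ds$ to about $d\sqrt s$.

**Lemma 6.** *Let $P\subseteq G$ have a $\delta$-hierarchy of depth $s\le34d$, with $\delta\ge1/d$. Then some $Q\subseteq P$ satisfies $|Q|\ge|P|(s^2+1)^{-s^2}$ and $\mathrm{RTD}(Q)=O(\delta^{-1}\sqrt s\,d\log d)$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 4.* If $\log|G|\le d^4$, take $G$ itself and use (K3). Otherwise $(s^2+1)^{s^2}\le|G|^{0.1}$, and Lemmas 5 and 6 apply. ∎

By concavity, $(N-N^{3/4})^{1/4}\le N^{1/4}-1/4$. Applying Theorem 4 repeatedly therefore shows that

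$$G\text{ can be partitioned into at most }4|G|^{1/4}\text{ classes of RTD at most }k_0.\tag{1}$$

### 4.2 Complexity Results

An intermediate hypothesis will tell the learner which class of a partition like (1) to prefer. For this, the teacher must be able to steer the learner to many different intermediate hypotheses. The next lemma shows that, after a few examples, few targets leave the teacher little choice.

**Lemma 7.** *Let $P$ be a longest $1$-chain in $G$. Put $C_1=C_0+1$ and $w(g)=(1+|\mathrm{Out}_P(g)|)^{-C_1d}$. Every nonempty $R\subseteq G$ has a sample $S$ of size $O(d\log d)$ such that $R(S)$ is nonempty, and is either a singleton or has total weight at most $d^{-4C_1d}$.*

*Proof.* Keys have at most one example, so the family $\mathcal O=\{\mathrm{Out}_P(g):g\in R\}$ has VC dimension at most $d$. Take the injection $A$ from (K1). A set $O$ has at most $(1+|O|)^d$ subsets of size at most $d$. Hence

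$$\sum_{O'\in\mathcal O}\ \sum_{O\in\mathcal O:\,O\supseteq A(O')}(1+|O|)^{-d}\le|\mathcal O|.$$

Choose $O'$ whose inner sum is at most $1$, and let $S$ be the union of the keys of $A(O')$. Then $R(S)$ is the nonempty set of $g\in R$ with $\mathrm{Out}_P(g)\supseteq A(O')$.

By Lemma 2, the hypotheses with $\mathrm{Out}_P(g)=O$ contain no $1$-chain longer than $|O|$. By (K4), there are at most $(1+|O|)^{C_0d}$ of them. So $R(S)$ has weight at most $1$.

While two hypotheses remain, choose an instance that separates them and add the label of the lighter side. This at least halves the weight, so $\lceil4C_1d\log d\rceil$ further examples suffice. ∎

*Proof of Theorem 3.* We (i) select intermediate hypotheses, (ii) color the other hypotheses, (iii) assign them to intermediate hypotheses, and (iv) define the preferences.

*Step (i).* Peel $\mathcal H\setminus\{h_0\}$ by single examples that exclude $h_0$. Treat each piece $G$ separately, and let $z_G$ be its example.

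Let $P_G$ be a longest $1$-chain in $G$. We may give its first member $p_G$ the empty key. Peel $G\setminus P_G$ into *blocks* by Lemma 7. Each time, add one example that excludes $p_G$ and keeps the piece nonempty. The cost is $a=O(d\log d)$.

In each block $B$, choose a longest $k_0$-chain $P_B$. For $g\in B\setminus P_B$, let the *list* $L(g)$ be the larger of the sets

$$\mathrm{Out}_{P_G}(g)\setminus\{p_G\}\qquad\text{and}\qquad\mathrm{Out}_{P_B}(g).$$

A block containing such a $g$ is not a singleton, so its weight is at most $d^{-4C_1d}$. In particular, all lists are nonempty.

*Step (ii).* Fix $B$. For $c=2^i$, let $B_i$ consist of the $g\in B\setminus P_B$ with $c/2<|L(g)|\le c$. The weight bound gives

$$|B_i|\le\big((c+2)/d^4\big)^{C_1d}.\tag{2}$$

Thus $B_i$ is empty unless $c\ge d^4-2$.

Let $R\subseteq B_i$ be nonempty. By Theorem 4 and Lemma 2, at least $|R|^{3/4}$ keys of $P_B$ are consistent with some member of $R$. Each member is consistent with at most $c$ keys. So some key $S$ satisfies

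$$1\le|R(S)|\le c|R|^{1/4}.$$

After $t$ repetitions, at most $c^{4/3}|B_i|^{4^{-t}}$ hypotheses remain. By (2), this is at most $c^2$ for some $t=O(\log d)$.

We can therefore peel $B_i$ at cost $tk_0$ into pieces of size at most $c^2$. Color each piece by (1), using the same $\lfloor4\sqrt c\rfloor$ colors. By Lemma 1, each color class of $B_i$ has RTD at most $k_1=(t+1)k_0$. Use disjoint sets of colors for different $i$.

*Step (iii).* Still fixing $B$, give each member of $(P_G\setminus\{p_G\})\cup P_B$ at most one color, independently at random. Each color of $B_i$ has probability $1/(8i^2\sqrt c)$, and these probabilities sum to less than $1$.

The list of a given $g\in B_i$ misses the color of $g$ with probability at most $\exp(-\sqrt c/(16i^2))$. For large $d$,

$$\sum_{c=2^i\ge d^4-2}(c+2)^{C_1d}\exp\!\big(-\sqrt c/(16i^2)\big)<1.$$

So for some outcome we can assign every $g\in B\setminus P_B$ to a member of $L(g)$ with the same color.

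Do this separately for every block. The hypotheses assigned to any one $p$ meet each block within a single color class. By Lemma 1, they form an $(a+k_1)$-chain.

*Step (iv).* Attach chains to hypotheses as follows, using Lemma 1 for the unions:

- to $h_0$, the union of all the $P_G$;
- to $p_G$, the union of the $P_B$ over the blocks of $G$;
- to every other member of a chain $P_G$ or $P_B$, the chain of hypotheses assigned to it.

No hypothesis receives two chains. Let $\sigma(\cdot;h)$ rank $h$ first, then its attached chain in order, and then all other hypotheses.

The target $h_0$ needs only an empty batch. For the other targets there are two routes.

If the target is $p\in P_G$ or is assigned to it, present $z_G$ and the key of $p$. The learner moves to $p$.

If the target is $p\in P_B$ or is assigned to it, first present $z_G$, which moves the learner to $p_G$. Then present the sample defining $B$ and the key of $p$. This excludes $p_G$ and all predecessors of $p$ in the chain attached to $p_G$. Since $p\in G$ is consistent with $z_G$, the learner moves to $p$.

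All these examples are consistent with the target, by the definition of the lists. If $p\ne h^\star$, use one more round. Present the key of $h^\star$ in the chain attached to $p$, together with an example that excludes $p$.

This takes at most three rounds and $O(a+k_1)=O(d^{3/2}\log^3d)$ examples. ∎

## 5 Linear Teaching Needs Many Rounds

**Theorem 8.** *There is $c>0$ such that, for all large $d$ and all $1\le r\le c(d/\log d)^{1/6}$,*

$$\mathcal T_r(d)\ge\frac cr\Big(\frac d{\log d}\Big)^{4/3}.$$

We need a class in which *every* polynomially large subclass is hard to teach. Our construction borrows its outline from Chen, Liang and Wang (2026) and Hanneke and Shaeiri (2026a). Hypotheses are evaluated level by level, a mismatch triggers the imitation of another hypothesis, and random tests limit the possible sequences of mismatches.

Two further features make hardness pass to large subclasses. All levels have about the same size, because only a fingerprint of the imitated hypothesis is stored. Also, the fingerprint is read from the *difference* of two entries, in such a way that no large subclass can avoid it. The notation of this section and Appendix B is independent of Section 4.

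### 5.1 The Hypothesis Class

Let $j$ be a large integer, and put

$$n=j^2,\qquad t=\tbinom j2,\qquad\nu=\tbinom{t+1}2,\qquad\Lambda=n^8,\qquad\ell=\nu\Lambda^{2n^2}.$$

For $g\in[n^2]$, choose a prime $p_g$ with $\Lambda^{n^2+g}\le\log p_g\le\Lambda^{n^2+g}+1$. Put $q_g=2^{\Lambda^{n^2+g}/n^3}$ and $K_g=\Lambda^{n^2-g}$.

Let $A_g$ be the set of univariate polynomials of degree less than $K_g$ whose coefficients are symmetric $t\times t$ matrices over $\mathbb F_{p_g}$. Then $\ell\le\log|A_g|\le2\ell$. We identify a polynomial with its tuple of coefficients.

Given a set $W_g\subseteq\mathbb F_{p_g}^t$ and a tuple $\Delta$ of matrices, let $\mathrm{Null}(\Delta)$ be the set of $w\in W_g$ annihilated by every matrix in $\Delta$.

**Lemma 9.** *There are $W_g$ and a map $\Gamma_g:2^{W_g}\to[q_g]$ with the following properties.*

*(a) Any $t$ vectors of $W_g$ are linearly independent.*

*(b) For every symmetric $B\ne0$ there is a set $\mathrm{Sp}(B)\subseteq W_g$ of size at most $3\nu$. It contains every $w\in W_g$ with $Bw=0$, and at least one of any two distinct $w,w'\in W_g$ with $w^\top Bw'=0$.*

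*(c) For every $y\in[q_g]$, every subset of $A_g$ of size greater than $2^{10\ell/j}$ contains distinct $a,a'$ with $\Gamma_g(\mathrm{Null}(a-a'))=y$.*

The proof is in Appendix B.1. The use of symmetry in (b) is that of Blom's (1985) key distribution scheme. As we recall it, symmetric forms serve a related purpose in the counterexample to entropy duality (OpenAI, 2026).

**Instances.** Let $\mathcal X=\prod_{g=1}^{n^2}A_g^{\,n^2}$. Its $n^4$ coordinates are called *positions*. They form $n^2$ *groups*, and are linearly ordered so that groups with larger $g$ are higher.

Fix a family $\Phi$ of maps $\mathcal X\to[n^8]$ such that every set of at most $n^4$ instances is mapped injectively by some member. A random map works for a given set with probability at least $1/2$. So we can take $|\Phi|=O(n^4\log|\mathcal X|)$.

**Records and instructions.** A *record* of group $g$ is a tuple $(g,\alpha,\beta,\varphi,\tau,\chi)$, where:

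- $\alpha,\beta\in[n^6\Lambda^{n^2}]$, a range of integers that are distinct in every $\mathbb F_{p_{g'}}$;
- $\varphi\in\Phi$, and $\tau$ is a partial map $[n^8]\to\{0,1\}$ defined on at most $n^2$ points;
- $\chi\subseteq[2n^3]$ has size $n^2$.

The total number $R$ of records satisfies $\log R=O(n^2\log n)$.

An *instruction* of group $g$ is a record of group $g$ together with a pair of symmetric matrices, over the appropriate field, for each position in the groups below $g$. The logarithm of the number of instructions is at most

$$\log R+6n^4\Lambda^{n^2+g-1}\le\log q_g.$$

Composing with a surjection, we regard the values of $\Gamma_g$ as instructions.

**Runs.** For $h,x\in\mathcal X$, the *run* of $h$ on $x$ reads the positions from the highest downward. It keeps a map $\psi$, called the *view*, and a stored value $v_\pi$ for each position $\pi$ still to be read. Initially $\psi$ is the identity and $v_\pi=h_\pi$.

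At a position $\pi$ of group $g$, compute $\Delta=v_\pi-\psi(x_\pi)$. If $\Delta=0$, go to the next position. Otherwise, *execute* the instruction $\Gamma_g(\mathrm{Null}(\Delta))$:

1. Write down its record $(g,\alpha,\beta,\varphi,\tau,\chi)$.
2. If $\tau(\varphi(x))$ is defined, stop and output this bit.
3. Otherwise set $\psi(a)=(a(\alpha),a(\beta))$, replace the stored values by those of the instruction, and continue at the highest position of group $g-1$.

A run with no position left to read outputs $1$.

**Tests.** A *word* is a sequence $\rho_1,\rho_2,\dots$ of records with strictly increasing groups. The records written in a run form a word. Put $\omega=4n$, and let $\mathrm{row}$ be a function from pairs (instance, word of length $\omega$) to $[2n^3]$. It is chosen in Lemma 10.

An index $a>\omega$ is *tested* if the groups of $\rho_{a-1}$ and $\rho_a$ differ by at most $n$. The word *passes for $x$* if, at every tested index,

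$$\mathrm{row}\big(x,(\rho_{a-\omega},\dots,\rho_{a-1})\big)\notin\chi(\rho_a).$$

Set $f_h(x)=1$ if the run of $h$ on $x$ outputs $1$ and its word passes for $x$. Otherwise set $f_h(x)=0$. Our class is $\mathcal H=\{f_h:h\in\mathcal X\}$.

### 5.2 Complexity Results

**Lemma 10.** *For some choice of $\mathrm{row}$, $\mathrm{VCD}(\mathcal H)=O(n^3\log n)$.*

The proof is in Appendix B.2. Say that $h$ and $h'$ are *linked by $(\pi,y)$* if $\pi$ is the highest position where they differ and $\Gamma_g(\mathrm{Null}(h_\pi-h'_\pi))=y$, where $g$ is the group of $\pi$. This relation is symmetric.

**Lemma 11.** *Let $S$ be a sample of size at most $k\le n^4$ consistent with $f_h$. For all but $3k$ positions $\pi$, there is an instruction $y$ such that $f_{h'}$ is consistent with $S$ whenever $h'$ is linked to $h$ by $(\pi,y)$.*

*Proof.* An instance $x\ne h$ of $S$ *departs* at the highest position where it differs from $h$. Discard:

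- the positions at which an instance departs;
- the groups in which more than $n^2$ instances depart;
- the groups $g$ such that more than $n^3$ instances depart in groups $g-n,\dots,g-1$.

Each rule discards at most $k$ positions. Let $\pi$ be a remaining position, in group $g$. We build $y$ as follows.

Choose $\varphi$ injective on the instances of $S$. Define $\tau(\varphi(x))=f_h(x)$ for exactly those $x$ that depart below $\pi$ within group $g$.

An instance $x$ that departs at a position $\pi'$ of a lower group gives a nonzero polynomial $\Delta_x=h_{\pi'}-x_{\pi'}$. Choose $\alpha$ with $\Delta_x(\alpha)\ne0$ for all these $x$. By Lemma 9(a), each $\Delta_x(\alpha)$ annihilates fewer than $t$ of the relevant vectors. Choose $\beta$ such that $\Delta_x(\beta)w\ne0$ for each of these vectors $w$ that lies outside $\mathrm{Null}(\Delta_x)$. Each choice must avoid at most $kt\Lambda^{n^2}$ values, so both are possible. The resulting view satisfies

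$$\psi(\Delta_x)\ne0,\qquad\mathrm{Null}(\psi(\Delta_x))=\mathrm{Null}(\Delta_x).\tag{3}$$

Store $\psi(h_{\pi'})$ at every position $\pi'$ of a lower group.

Finally, consider the instances departing in groups $g-n,\dots,g-1$ whose words under $h$ have at least $\omega$ records. Each gives one value of $\mathrm{row}$, computed from its highest $\omega$ records. Choose $\chi$ disjoint from these at most $n^3$ values.

Now let $h'$ be linked to $h$ by $(\pi,y)$. An instance departing above $\pi$ has the same run under $h$ and $h'$. Every other instance of $S$ executes $y$ at $\pi$ under $h'$.

If it departs within group $g$, it receives its correct label from $\tau$, and its word has no tested index. Otherwise, by (3), the rest of its run executes the same instructions and gives the same output as under $h$. Its word gains one highest record. The old tests are unchanged, and a new test, if there is one, passes by the choice of $\chi$. ∎

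**Lemma 12.** *Suppose each $h\in P\subseteq\mathcal X$ is assigned an instruction at all but at most $k'$ positions, and $\log|P|>\ell(2k'+11n^4/j)$. Then two members of $P$ have the same assignment and are linked by one of its pairs $(\pi,y)$.*

*Proof.* Since $\log(q_g+1)\le\ell/j$, there are at most $2^{\ell n^4/j}$ assignments. Keep the members with the most frequent one, and arrange them in a prefix tree, reading from the highest position.

Suppose no two are linked as claimed. By Lemma 9(c), a node at an assigned position has at most $2^{10\ell/j}$ children. Any other node has at most $2^{2\ell}$. The tree then has at most $2^{\ell(2k'+10n^4/j)}$ leaves, a contradiction. ∎

*Proof of Theorem 8.* We first bound $|\mathcal H|$ from below. Assign to $h$, at every position, an instruction with $\tau(\varphi(h))=0$. If $h'$ is linked to $h$ by one of these, then $f_{h'}(h)=0$, whereas $f_h(h)=1$. By Lemma 12, at most $2^{11\ell n^4/j}$ strings define the same hypothesis. Hence

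$$\log|\mathcal H|\ge\ell n^4(1-11/j).$$

Next, for $k\le n^4$, every $k$-chain in $\mathcal H$ has length at most

$$N_k=2^{\ell(6k+11n^4/j)}.$$

Indeed, choose a string for each member and apply Lemma 11 to its key. If the chain were longer, Lemma 12 would give two members that are each consistent with the other's key.

Finally, let $\mathrm{TD}^r(\sigma)=k\le n^4$, and let the learner break ties by a fixed order. Fix a current hypothesis $h$. Consider all hypotheses that are most preferred from $h$ in some $\mathcal H(S)$ with $|S|\le k$. In order of preference, they form a $k$-chain. So the learner can reach at most $N_k+\dots+N_k^r\le(2N_k)^r$ hypotheses, and therefore

$$n^4(1-11/j)\le r\,(6k+11n^4/j+1).$$

For large $j$ and $r\le j/50$, this gives $k\ge n^4/(10r)$. The same conclusion is trivial if $k>n^4$. By Lemma 10, we can take $n=j^2=\Theta((d/\log d)^{1/3})$ with $\mathrm{VCD}(\mathcal H)\le d$. ∎

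**Remark.** The proof bounds the size of every subclass with NCTD at most $k$. So Theorem 4 fails for budgets $o((d/\log d)^{4/3})$, even with NCTD in place of RTD and any fixed positive exponent in place of $3/4$.

## 6 Conclusion and Future Work

Teaching in a constant number of rounds is a regime of its own. Two intermediate hypotheses already save a factor of nearly $\sqrt d$ over batch teaching in the worst case. Yet a learner with local preferences needs polynomially many rounds to match the linear bound of Mansouri et al. (2020).

The exact exponent, between $4/3$ and $3/2$, remains open. So does a subquadratic bound for two rounds. In the proof of Theorem 3, the extra round serves only to choose between two preference orders, and we do not know whether they can be merged.

## Appendix A. Supplementary Materials for Section 4

### A.1 Proof of Lemma 5

Put $N=|G|$ and $I=3d+1$. We define a variant of the Littlestone dimension that is at most $2^{3d}$, however large $N$ is. We then reduce it by a constant factor at each level. The use of close pairs of instances follows Moran et al. (2015), and the potential is of the weighted-majority type (Littlestone and Warmuth, 1994).

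**Step (i): ranks.** For $0\le i\le I$, an *$i$-fork* is a distribution on samples of the following kind.

- If $\log N\le2^{3d}$, it is uniform on $\{(x,0)\}$ and $\{(x,1)\}$ for some instance $x$.
- Otherwise, put $M=N^{4^{-d}}$. An $i$-fork is any distribution on two-example samples under which each $g\in G$ is consistent with probability at most $2^i/M$.

For nonempty $U\subseteq G$, define the rank $T_i(U)\ge0$ recursively. We have $T_i(U)\ge t+1$ if there is an $i$-fork such that $U(S)\ne\emptyset$ and $T_i(U(S))\ge t$ for every $S$ in its support. The rank is monotone in $U$ and in $i$. It has three further properties.

**(R1)** *$T_i(U)\le2^{3d}$.* In the first case, some sample of each fork at least halves the class. In the second case $\log M>2^d$, so some sample leaves at most a fraction $2^I/M\le M^{-1/2}$ of it. The rank is then at most $2\cdot4^d$.

**(R2)** *If $S$ is drawn from an $(i-1)$-fork, then with probability at least $1/2$ either $U(S)=\emptyset$ or $T_i(U(S))<T_i(U)$.* Otherwise, conditioning on the opposite event gives an $i$-fork that witnesses rank $T_i(U)+1$.

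**(R3)** *If $T_0(U)=0$, then $|U|\le N^{0.01}$.* In the first case $|U|=1$. In the second, choose a set $X_U$ with one instance for each distinct column of $U$. For each pair in $X_U$, choose a sample that is consistent with a member of $U$ and gives the two instances opposite labels.

No distribution on these samples is a $0$-fork. By the minimax theorem, there is a distribution on $G$ under which each of them is consistent with probability greater than $1/M$. By (K2), $\log|X_U|\le2^{d+2}\log M=2^{2-d}\log N$. Now (K1) gives (R3).

Put $\theta(U)=\min_i2^{-i}T_i(U)$, which is monotone in $U$. By (R1), $\theta(U)\le1/2$. If $\theta(U)<2^{-I}$, then $\theta(U)=0$ and $T_0(U)=0$.

**Step (ii): cells of smaller rank.** Let $R\subseteq G$ have $\theta(R)>0$, attained at $i$. Since $T_0(R)\ge1$, we have $i\ge1$. By minimality,

$$t:=T_{i-1}(R)\ge T_i(R)/2.$$

We choose samples $S_1,\dots,S_t$ successively from forks witnessing $T_{i-1}(R)=t$, so that their union is consistent with a member of $R$. At each moment, the *cell* $U_J$ consists of the members of $R$ excluded by exactly the chosen samples with indices in $J$. Consider

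$$\Psi=\sum_{J:\,U_J\ne\emptyset}8^{-|J|}\,4^{T_i(U_J)}.$$

Draw the next sample from the current fork. By (R2), the consistent part of a cell contributes, in expectation, at most $\frac12+\frac18$ of the old term. The excluded part contributes at most $\frac18$ of it. So we can choose each sample to multiply $\Psi$ by at most $3/4$.

At the end, every nonempty cell satisfies $2T_i(U_J)-3|J|\le2T_i(R)-0.4t$. If $|J|\le t/20$, then $T_i(U_J)\le T_i(R)-t/8$, and hence

$$\theta(U_J)\le\tfrac{15}{16}\,\theta(R).\tag{4}$$

The cell $U_\emptyset$ is nonempty. By (K1) and (R1), there are at most $(2t+1)^d\le2^{4d^2}$ nonempty cells.

**Step (iii): creating a margin.** We construct the children of a node $V$ one at a time. Let $R$ be the part of $V$ not yet removed. If $\theta(R)=0$, make $R$ the last child. Otherwise apply Step (ii).

Put $m_0=\lceil14\log d\rceil$. For $0\le m\le m_0$, let $R_m$ be the union of the cells with $|J|\le mt/(20m_0)$, and let $\xi_m=|R_m|/|V|$. Some $m<m_0$ satisfies

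$$\xi_{m+1}\le N^{1/d^2}\xi_m^{0.9}.\tag{5}$$

Otherwise, since $\xi_0\ge1/N$, we would get $\log(1/\xi_{m_0})<(0.9^{m_0}-d^{-2})\log N\le0$, which is impossible.

Make the largest cell $U_J\subseteq R_m$ the next child, and remove all of $R_{m+1}$ from $R$. The distribution of this child picks a uniform index outside $J$, and then a uniform example from the sample with that index.

All of $U_J$ is consistent with these examples. A hypothesis that remains in $R$ is excluded by at least $t/(20m_0)$ samples with indices outside $J$. So Definition 1 holds with $\delta=1/(40m_0)$.

**Step (iv): counting.** By (5) and the bound on the number of cells,

$$(|U_J|/|V|)^{0.9}\ge2^{-4d^2}N^{-1/d^2}\xi_{m+1}\ge N^{-5/d^2}\xi_{m+1}.$$

A last child with $\theta=0$ satisfies the same bound, with its own fraction of $V$ in place of $\xi_{m+1}$. The removed fractions sum to $1$, so

$$\sum_{U\text{ child of }V}|U|^{0.9}\ge N^{-5/d^2}|V|^{0.9}.$$

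Start from $G$ and build $s=11I$ levels. Since $(15/16)^{11}<1/2$, (4) shows that every leaf has $\theta=0$. By (R3), it has size at most $N^{0.01}$. Hence there are at least $N^{0.89-5s/d^2}\ge N^{0.85}$ leaves. Let $P$ contain one hypothesis from each leaf, and intersect all nodes with $P$. ∎

### A.2 Proof of Lemma 6

**Step (i): double sampling.** We use the argument behind the ε-net theorem (Haussler and Welzl, 1987) in the following form.

*Claim.* Suppose a $D$-random example excludes each member of a class $O$ with probability at least $\delta$. Suppose also that $\delta u\ge8$, and that any $u$ examples from the support of $D$ are consistent with some member of $O$. Then the expected number of patterns of $O$ on $2u$ independent $D$-random instances is at least $2^{\delta u/2-1}$.

To see this, draw two sequences of $u$ examples and choose a member of $O$ consistent with the first. By Chebyshev's inequality, it makes at least $\delta u/2$ errors on the second with probability at least $1/2$. Now swap corresponding examples of the two sequences independently at random. A fixed pattern has no errors on the first sequence and at least $\delta u/2$ on the second with probability at most $2^{-\delta u/2}$. A union bound over the patterns proves the claim.

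Choose $m=O(\delta^{-1}d\log d)$, with $m\ge\delta^{-1}d$, such that

$$2^{\delta m'/8}>(2m'+1)^d\quad\text{for all }m'\ge m.\tag{6}$$

By the claim and (K1), some $m$ examples from the distribution of a node exclude all its later siblings. Put $u=\lceil m/\sqrt s\rceil$. For large $d$, we have $2^{\delta u/4}\ge4s$.

**Step (ii): cuts.** A *window* is a pair $(a,b)$ with $0\le a<b\le s$. An *$(a,b)$-cut* of $Q\subseteq P$ is a nonempty set $(Q\cap A)(S)$ that lies inside one node of depth $b$, where $A$ is a node of depth $a$ and

$$|S|\le2m+u(b-a).$$

We show that for every nonempty $Q$, the interval $[0,s]$ can be divided into at most $\sqrt s+1$ consecutive windows for each of which $Q$ has a cut.

Descend from the root, always taking the first child that meets $Q$. Let $Q=B_0\supseteq\dots\supseteq B_s$ be the intersections of these nodes with $Q$. Let $D_l$ be the distribution at depth $l$, and put $O_l=B_{l-1}\setminus B_l$. The set $O_l$ lies in later siblings.

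We maintain a depth $b$ and a list $Z$ of instances such that the set $\Pi$ of patterns of $B_b$ on $Z$ satisfies $|\Pi|\ge2^{\delta|Z|/8}$. By (6) and (K1), this forces $|Z|<m$. Initially $b=s$ and $Z$ is empty.

Call a pattern *open at $l$* if $O_l\ne\emptyset$ and the pattern, together with any $u$ examples from the support of $D_l$, is consistent with a member of $O_l$. Let $l\le b$ be the largest level at which at least $|\Pi|/(2s)$ patterns are open. Put $l=0$ if there is none, and let $a=\max(l-1,0)$.

Some pattern is open at none of the levels $l+1,\dots,b$. Take this pattern and, for each of those levels, at most $u$ examples witnessing that it is not open. If $l\ge1$, add $m$ examples from $D_l$ that exclude $O_l$. The resulting sample is consistent with a member of $B_b$ and excludes $B_a\setminus B_b$. It defines an $(a,b)$-cut.

If $a=0$, we are done. Otherwise, for each pattern open at $l$, apply the claim to the members of $O_l$ with that pattern. By linearity of expectation, we can append $2u$ instances to $Z$ so that $B_a\supseteq O_l$ has at least

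$$\frac{|\Pi|}{2s}\,2^{\delta u/2-1}\ge|\Pi|\,2^{\delta u/4}$$

patterns. Continue with $b:=a$. The invariant is preserved, so $Z$ is extended fewer than $m/(2u)\le\sqrt s/2$ times.

**Step (iii): making the windows uniform.** Call a window *easy* for $Q$ if every nonempty subclass of $Q$ has a cut for it. Let $e(Q)\le s^2$ be the number of easy windows. Choose a nonempty $Q\subseteq P$ that maximizes

$$|Q|\,(s^2+1)^{e(Q)}.$$

Comparison with $P$ gives the required bound on $|Q|$.

Starting from $Q$, repeatedly remove a cut of the current remainder, for any window that is not easy for $Q$. Suppose this exhausts $Q$. Then the cuts for one window have a union $Q'$ with $|Q'|\ge|Q|/s^2$. That window is easy for $Q'$: given a nonempty subclass, use the node and sample of the earliest removed cut that meets it. Windows that were easy for $Q$ remain easy for $Q'$. This contradicts the choice of $Q$.

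So the process stops at a nonempty remainder, which has cuts only for windows that are easy for $Q$. Apply Step (ii) to this remainder. It divides $[0,s]$ into at most $\sqrt s+1$ windows, all easy for $Q$.

Given any nonempty subclass of $Q$, take cuts for these windows in succession, starting at depth $0$. This isolates one hypothesis with at most $2m(\sqrt s+1)+us=O(m\sqrt s)$ examples. ∎

## Appendix B. Supplementary Materials for Section 5

### B.1 Proof of Lemma 9

The pigeonhole principle gives entries that agree on two chosen vectors, but they may agree on others as well. The next lemma deals with these unwanted agreements.

**Lemma 13.** *Let $j$ be large, $\log q\ge2^{j^2}$ and $|W|=q^2$. There is a map $\Gamma:2^W\to[q]$ with the following property. Let $y\in[q]$, and let $F$ assign to every pair $T\subseteq W$ a set $F(T)\supseteq T$ with $\Gamma(F(T))\ne y$. Then there are $w_1,\dots,w_j$ and pairwise distinct elements $e_{ab}\in F(\{w_a,w_b\})$, $a<b$.*

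*Proof.* Partition $W$ into $q$ parts $W^y$ of size $q$. Take a uniformly random tournament whose vertices are the pairs of $W$. A pair *rules* a set containing it if it beats every other pair in that set. Put $\Gamma(U)=y$ if a pair inside $W^y$ rules $U$, and define $\Gamma$ arbitrarily elsewhere. A set has at most one ruling pair, so this is well defined. For $F$ as in the statement,

$$\text{if }T\subseteq W^y\text{ rules }U,\text{ then }F(T)\not\subseteq U.\tag{7}$$

A *list* for $w$ is a set $U(w)\ni w$ of size at most $j^2$. Put $z=2j^4$ and $u=\lceil4^z\log q\rceil$. We fix a tournament with the following property:

> For any two disjoint $u$-sets $W',W''$ and any lists, some $w'\in W'$ and $w''\in W''$ form a pair that rules $U(w')\cup U(w'')$.

Such a tournament exists. Each of the $u^2$ events has probability at least $2^{-z}$ and shares arcs with at most $z$ others. So all fail with probability at most $\exp(-2^{-z}u^2/(z+1))$. There are at most $q^{4uj^2}$ choices of sets and lists, and a union bound applies.

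Now fix a set $W''$ of size at least $2u$, with lists. Call $w'\notin W''$ *poor* if, for some list $U(w')$, fewer than $|W''|/(2u)$ elements of $W''$ form such a ruling pair with it. Fewer than $u$ elements are poor. Otherwise $u$ poor elements would leave $u$ elements of $W''$ without a partner.

Take disjoint candidate sets $C_1,\dots,C_j\subseteq W^y$ of size $\lfloor q/j\rfloor$. We choose $w_a\in C_a$ in order, and keep a set $K$ of the representatives fixed so far. Before step $a$ we maintain, for every $a'<a\le b$, a function $e_{a'b}(w)\in F(\{w_{a'},w\})$ on $C_b$, such that:

- each function is either injective, or constant with its value already fixed in $K$;
- for each $w\in C_b$, the values $e_{a'b}(w)$ are distinct;
- all fixed representatives are distinct.

Give $w\in C_b$ the list $U(w)=\{w\}\cup\{e_{a'b}(w):a'<a\}$.

Choose $w_a\in C_a$ that is poor for no $C_b$ with $b>a$, and at which no injective function $e_{a'a}$ takes a value in $K$. This forbids at most $ju+j^3$ elements. Add the values of these injective functions at $w_a$ to $K$.

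Next, treat each $b>a$ in turn. Keep the $w\in C_b$ for which $\{w_a,w\}$ rules $K\cup\{w_a\}\cup U(w)$. At least $|C_b|/(2u)$ elements are kept. By (7), we can choose $e_{ab}(w)\in F(\{w_a,w\})$ outside that set. Pass to a subset of at least square-root size on which $e_{ab}$ is injective or constant. If it is constant, add its value to $K$. All three invariants are preserved.

A candidate set of size $s\ge4u^2$ keeps at least $s^{1/4}$ elements in each step. The assumption on $q$ gives $\lfloor q/j\rfloor^{4^{-j}}\ge4u^2>ju+j^3$, so all $j$ steps can be carried out. ∎

*Proof of Lemma 9.* Drop the subscript $g$. Choose $M=q^2$ vectors independently and uniformly from $\mathbb F_p^t$. We require that any $t$ of them are independent. We also require that, for any $\nu$ disjoint pairs $\{w,w'\}$, the functionals $B\mapsto w^\top Bw'$ on symmetric matrices are independent.

Each requirement says that a determinant of degree at most $2\nu$ does not vanish. These determinants are nonzero polynomials, as substituting unit vectors shows. By the Schwartz–Zippel lemma, some requirement fails with probability at most $4\nu M^{2\nu}/p<1$. Fix a successful choice as $W$. This gives (a).

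For $B\ne0$, the graph of pairs with $w^\top Bw'=0$ has no matching of size $\nu$. So it has a vertex cover of size less than $2\nu$. Adding the fewer than $t$ vectors with $Bw=0$ gives (b).

For (c), take $\Gamma$ from Lemma 13, and suppose $P\subseteq A$ contains no pair as claimed. Order $P$. For $h\in P$ and a pair $T\subseteq W$, let $h_T$ be the first member of $P$ with $h_Tw=hw$ for both $w\in T$. Each product $hw$ has at most $p^{tK}$ possible values. So at most $M^2p^{2tK}$ members satisfy $h=h_T$ for some $T$.

For any other $h$, apply Lemma 13 to $F(T)=\mathrm{Null}(h-h_T)$. The vectors $w_a$ and the products $hw_a$ determine every $h_{\{w_a,w_b\}}$. Together with the vectors $e_{ab}$, they therefore determine the products

$$he_{ab}=h_{\{w_a,w_b\}}e_{ab}.$$

The $e_{ab}$ are $t$ distinct vectors of $W$, so by (a) these products determine $h$. Hence

$$|P|\le2M^{j+t}p^{jtK}\le p^{(j+1)tK}=|A|^{2(j+1)/(t+1)}\le2^{10\ell/j}.\qquad∎$$

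### B.2 Proof of Lemma 10

**Step (i): few words pass for many instances.** This step adapts the counting of keys by Chen, Liang and Wang (2026, Section 6). Put $b=\lceil12n\log R\rceil$. We choose $\mathrm{row}$ so that, for every set $Z$ of $b$ instances, at most $2^{O(n^3\log n)}$ words pass for all of $Z$.

A *segment* is a word of length $2\omega$. Its *contexts* are the $\omega$ distinct subwords $(\rho_{a-\omega},\dots,\rho_{a-1})$ with $\omega<a\le2\omega$. There are only $n^2$ groups, so at most $n$ of these indices are untested. Thus at least $\omega/2$ are tested.

Choose all values of $\mathrm{row}$ independently and uniformly, and put $E=\lceil b\log|\mathcal X|\rceil$. Fix $Z$ and $E$ segments with pairwise disjoint sets of contexts. They all pass for all of $Z$ with probability at most

$$\big(1-\tfrac1{2n}\big)^{b\omega E/2}\le R^{-3\omega E}.$$

There are at most $|\mathcal X|^bR^{2\omega E}$ choices of $Z$ and the segments. So we can fix $\mathrm{row}$ such that this never happens.

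Given $Z$, take a maximal family of passing segments with disjoint sets of contexts, and let $\mathcal K$ be the set of their contexts. Then $|\mathcal K|\le\omega E=2^{O(n^2\log n)}$, and every passing segment has a context in $\mathcal K$.

A contiguous subword of a passing word also passes. Hence every record of a passing word, apart from at most $\omega$ at each end, lies in a subword belonging to $\mathcal K$. A minimal cover by such subwords covers each record at most twice, so it has at most $2n^2/\omega\le n$ members. A word is determined by its set of records. The number of passing words is therefore at most

$$(|\mathcal K|+1)^n(R+1)^{2\omega}=2^{O(n^3\log n)}.$$

**Step (ii): following one branch.** Fix a set $Y$ of $m$ instances and a string $h$. Call $x\in Y$ *positive* if $f_h(x)=1$. We perform the runs on $Y$ in parallel. The *active* instances share their current position, view, stored values and written records. Initially all are active.

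At the current position $\pi$, write $\Delta_x=v_\pi-\psi(x_\pi)$. There are two types of step.

*Type 1: some active $x$ has $\Delta_x=0$.* These instances stay active, and the others retire.

*Type 2: no active $x$ has $\Delta_x=0$.* For each active pair with $\psi(x_\pi)\ne\psi(x'_\pi)$, let $B$ be the first nonzero matrix of the difference. Let $\mathrm{Sp}$ be the union of the sets $\mathrm{Sp}(B)$. It has size at most $3\nu m^2$, and it depends only on the position, the active set and the view.

For such a pair, take $w\in\mathrm{Null}(\Delta_x)$ and $w'\in\mathrm{Null}(\Delta_{x'})$. The matrices are symmetric, so $w^\top Bw'=0$. If $w=w'$, then also $Bw=0$. By Lemma 9(b), one of $w,w'$ lies in $\mathrm{Sp}$.

Consequently, all active $x$ with $\mathrm{Null}(\Delta_x)\not\subseteq\mathrm{Sp}$ have the same value $\psi(x_\pi)$. Call them *free*. They execute the same instruction. Those not stopped by $\tau$ stay active, and all other instances retire.

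If the positions run out, one final step retires every instance. There is at most one step of type 2 in each group.

**Step (iii): describing the labeling.** If fewer than $b$ instances are positive, we list them. Otherwise, stop after the first step that leaves fewer than $b$ active positive instances. Let $Z$ be a set of $b$ positive instances that were active just before this last step. The records written for them before that step form a contiguous part of each of their words. So these records form a word that passes for all of $Z$.

The description consists of:

1. The set $Z$, and the set of positive instances still active at the end.
2. The passing word just mentioned, and the record executed by the free instances in the last step, if there is one.
3. The position of the last step and, if it has type 1, an instance with $\Delta_x=0$.
4. For each step of type 2, its position, a free instance if there is one, and a list of vectors from $\mathrm{Sp}$. The list contains all vectors in the sets $\mathrm{Null}(\Delta_x)$ of the non-free active instances, or $t$ of them if there are more. Each listed $w$ comes with an active instance $x$ for which $\Delta_xw=0$.

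From these data we can replay the steps, always knowing the active set, the view and the records written so far.

In a step of type 1, we obtain $v_\pi=\psi(x_\pi)$ from a member $x$ of $Z$, or from item 3. In a step of type 2, we obtain $v_\pi w$ for every listed $w$. This determines $\mathrm{Null}(\Delta_x)$ for each non-free $x$. Indeed, either the list is complete, or it determines $v_\pi$ by Lemma 9(a).

So for each retiring instance we know either its output or the instruction it executes, which determines the rest of its run. We also know the earlier records of its word, and hence its label. Item 1 gives the labels of the instances that never retire.

The number of descriptions is at most

$$(em/b)^{2b}\cdot2^{O(n^3\log n)}\cdot(mn)^{O(n^2t)}.$$

Here $b=O(n^3\log n)$ and $t\le n$. For $m=\lceil Cn^3\log n\rceil$ with a sufficiently large constant $C$, this is less than $2^m$. So $Y$ is not shattered. ∎
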